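# Panel-Length Thresholds for the Dynamic Spatial Model with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many periods are needed to estimate the spatial coefficient of a dynamic panel when only each unit's list of possible neighbors is known. The row-normalized weights are incidental parameters. Common shocks and errors are restricted only by moment bounds, and one regressor is randomly assigned and has no contextual effect. For many groups with the same lists, the answer is governed by an integer $T^*$ computed from the lists by linear algebra. If $T\ge T^*$, the coefficient is estimable at rate $\sqrt N$ uniformly over the weights. This requires a nonzero slope, enough moments, and a known regressor distribution with enough support points. If the lists are reciprocal and $T\le T^*-2$, identification fails at some nonzero slopes for every finitely supported regressor. We close the one-period gap in two cases. Groups of $n$ units with no link data need exactly $n-[\sqrt n\,]$ periods, where $[\cdot]$ is the nearest integer. Groups of at least $2d$ units organized around $d\ge2$ hubs need exactly $d$. For hub groups we also find the minimax rate, which a closed-form estimator attains.

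## 1 Introduction

A spatial regression needs two pieces of information: who may affect whom, and by how much. The first often comes from a map or a roster. The second is usually supplied by convention, for example by weighting all neighbors equally. If the weights are instead left free, each unit brings its own parameters to a simultaneous system, and a short panel cannot estimate them. This paper determines how long the panel must be for the spatial coefficient to remain estimable.

Our starting point is the large-$N$, fixed-$T$ model of Bai and Chen (2026), which has a contemporaneous spatial lag, a lagged outcome, and common shocks. They avoid estimating unit-specific loadings by treating each unit as one observation on $T$ equations. They take the weights matrix as observed, as do Kuersteiner and Prucha (2020) and Li, Miao, and Yang (2026). We drop that assumption and impose no structure on the disturbances. In exchange, we require a randomized regressor.

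Work on unknown weights has mostly followed two routes. Lam and Souza (2020) and de Paula, Rasul, and Souza (2025) recover individual links from long panels. Pinkse, Slade, and Brett (2002) and Gupta, Qu, and Zhang (2026) make the weights a common function of an observed distance. With fixed $T$ and an unknown network, Boot and Juodis (2026) test whether peer effects are present.

Our approach begins with a description of what $T$ periods reveal. Randomization gives unbiased estimates of certain polynomials in the reduced-form response matrix. These polynomials are the moments of a formal Gaussian distribution whose inverse covariance is the spatial filter. The filter is linear in the weights, so integration by parts in a suitable direction removes them. Such a direction exists once $T$ reaches an integer $T^*$ determined by the lists. Conversely, for reciprocal lists and $T\le T^*-2$, a change in the spatial coefficient can be hidden by changing the joint distribution of weights and disturbances.

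The threshold is not a count of unknown weights. Bipartite lists have $T^*=1$ however long they are. In groups of $n$ units with no link data, each unit has $n-2$ free weights, and the exact threshold is the first $T$ with
$$(n-T)(n-T-1)<n .$$
This is a network counterpart of the Ledermann (1937) bound, the parameter count that limits the number of factors in Bai and Chen's application.

Two earlier identification results are closest to ours. Lewbel, Qu, and Tang (2023) identify peer effects in groups with unobserved links by combining covariates that have different direct and contextual effects. That information is unavailable with one regressor and no contextual effect. Masten (2018) identifies distributions of random coefficients in two-equation and linear-in-means systems, using continuous instruments. Neither determines a minimal panel length, and we know of no earlier result that does so for unrestricted weights.

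Several of our tools are borrowed. Eliminating incidental parameters through moment conditions follows Chamberlain (1992) and Bonhomme (2012). The integration by parts is the device behind score matching (Hyvärinen, 2005). The rank test defining $T^*$ resembles those used for matrix completion (Singer and Cucuringu, 2010). Lower bounds by moment matching appear in Lepski, Nemirovski, and Spokoiny (1999) and Bandeira, Niles-Weed, and Rigollet (2020).

Section 2 sets out the model and defines $T^*$. Section 3 constructs the estimator, and Section 4 gives the lower bounds and exact thresholds. Section 5 treats a single large network, and Section 6 concludes. The appendices contain the lower-bound proofs.

## 2 Dynamic Spatial Panel Model with Unknown Weights

### 2.1 Model

We observe $y_0,\dots,y_T$ and $x_1,\dots,x_T$ in $\mathbb R^N$, where
$$y_t=\rho Wy_t+\phi y_{t-1}+\beta x_t+u_t,\qquad t=1,\dots,T. \tag{1}$$
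Throughout, $|\rho|\le\bar\rho$ for a fixed $\bar\rho\in(0,1)$, and $|\phi|,|\beta|\le1$. The disturbance $u_t$ collects time effects, interactive effects $\Lambda f_t$ of any rank, errors, and all nonrandomized covariates. Let $\mathcal C=\sigma(W,y_0,u_1,\dots,u_T)$.

**Assumption 1 (Lists and weights).** The units form $N/n$ groups of fixed size $n\ge2$. Position $i$ has a known nonempty list $\mathcal N_i\subset\{1,\dots,n\}\setminus\{i\}$, the same in every group. The matrix $W$ is block diagonal. Each block is nonnegative, has row sums one, and has $w_{ij}=0$ for $j\notin\mathcal N_i$. The blocks are unobserved and may all differ.

**Assumption 2 (Randomized regressor).** The $x_{it}$ are iid and independent of $\mathcal C$. Their distribution $P_x$ is known and has mean zero, variance one, and all moments finite.

**Assumption 3 (Moments).** For a fixed $p\ge2$, $\mathbb E|y_{i0}|^p\le1$ and $\mathbb E|u_{it}|^p\le1$ for all $i,t$.

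Weights, initial outcomes, and disturbances may depend on one another in any way. For $0<\kappa\le1-\bar\rho$, define
$$\mathcal R_N(\kappa)=\inf_{\hat\rho}\ \sup\ \mathbb E|\hat\rho-\rho|,$$
where the supremum is over all models satisfying Assumptions 1–3 with $|\beta|\ge\kappa$. Constants $c,C>0$ may depend on the lists, $T$, $\bar\rho$, $p$, and $P_x$, but not on $N$ or $\kappa$.

Until Section 5, $W$ denotes the block of one group. Its contemporaneous response matrix is
$$\Pi=\beta(I-\rho W)^{-1}=m\,\Gamma(\rho,W),$$
where
$$m=\frac{\beta}{1-\rho},\qquad \Gamma(\rho,W)=(1-\rho)(I-\rho W)^{-1}.$$
Note that $\Gamma\mathbf 1=\mathbf 1$. We write $\langle A,B\rangle=\operatorname{tr}(A'B)$.

### 2.2 The Index $T^*$

Let $\mathcal W$ be the affine space of real $n\times n$ matrices, with entries of either sign, that have row sums one and vanish off the lists. Let $\mathcal D$ be the space of differences of its elements. For $a,b\in\mathbb R^{n\times T}$, consider the linear system
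$$Wa=a,\qquad W'b=b,\qquad W\in\mathcal W. \tag{2}$$
Its coefficient and augmented matrices have constant ranks outside a proper algebraic set of pairs $(a,b)$. Hence (2) is solvable for almost every pair or for almost none.

Define $T^*$ as the smallest $T\ge1$ for which (2) is almost never solvable. It can be computed by drawing $(a,b)$ at random and comparing two ranks. Always
$$T^*\le\min_i|\mathcal N_i|, \tag{3}$$
because (2) puts row $i$ of $a$ in the affine hull of $|\mathcal N_i|$ other rows.

The lists are *reciprocal* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$. The weights need not be symmetric. Three examples will be used.

**Bipartite lists.** Suppose a nonzero diagonal matrix $E$ has $E_{ii}+E_{jj}=0$ whenever $j\in\mathcal N_i$, as happens when all links run between two sides. Then $EW=-WE$ on $\mathcal W$, so (2) forces $b'Ea=0$. Thus $T^*=1$.

**Complete lists.** Every unit lists all others. For $T<n$ and almost every $(a,b)$, the matrices $C$ with $C[\mathbf 1,a]=0$ and $C'b=0$ form a space of dimension $(n-T)(n-T-1)$. If $T<T^*$, Fubini's theorem gives such a pair for which (2) is solvable at $(a,Db)$ for almost every diagonal $D$. Then $D(I-W)$ lies in this space and has diagonal $D$, so the dimension is at least $n$. The largest $k$ with $k(k-1)<n$ is $[\sqrt n\,]$. Therefore
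$$T^*\le n-[\sqrt n\,]. \tag{4}$$

**Hub lists.** There are $d\ge2$ hubs and $n\ge2d$ units. Each hub lists all other units, and each remaining unit lists the $d$ hubs. By (3), $T^*\le d$.

## 3 Estimation under Large $N$ and Fixed $T$

### 3.1 Estimable Polynomials

For a polynomial $f$ in the entries of $a,b\in\mathbb R^{n\times T}$, define
$$\mathcal E_\Pi[f]=f(\partial_\xi,\partial_X)\exp\langle\xi,\Pi X\rangle\Big|_{\xi=X=0},\qquad \xi,X\in\mathbb R^{n\times T}.$$
Let $\mathcal H_T$ be the space of polynomials $\Pi\mapsto\mathcal E_\Pi[f]$. Equivalently, $\mathcal H_T$ is spanned by the powers $\langle\xi,\Pi X\rangle^k$, $k\ge0$. It increases with $T$.

Let $a_t,b_t$ be the columns of $a,b$. For a monomial $f=\prod_ta_t^{\mu_t}b_t^{\nu_t}$ in multi-index notation,
$$\mathcal E_\Pi[f]=\prod_{t}\partial_x^{\nu_t}(\Pi x)^{\mu_t}\Big|_{x=0}. \tag{5}$$
This vanishes unless $|\mu_t|=|\nu_t|$ for every $t$. Using one period for each factor shows that $\mathcal H_T$ contains every polynomial of degree at most $T$.

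If $P_x$ has more than $k$ support points, there is a polynomial $h_k$ of degree $k$ with $\mathbb E[h_k(x)x^l]=0$ for $l<k$ and $\mathbb E[h_k(x)x^k]=k!$. In particular, $h_0=1$ and $h_1(x)=x$. Put $h_\nu(x)=\prod_jh_{\nu_j}(x_j)$.

**Lemma 1 (Unbiased estimation).** Let $f$ be a monomial with $|\mu_t|=|\nu_t|$ for all $t$, and suppose the $h_{\nu_t}$ exist. Under Assumption 2,
$$\mathbb E\Big[\prod_ty_t^{\mu_t}h_{\nu_t}(x_t)\,\Big|\,\mathcal C\Big]=\mathcal E_\Pi[f].$$

*Proof.* A monomial $x^\mu\ne x^\nu$ with $|\mu|\le|\nu|$ has $\mu_j<\nu_j$ for some $j$, so it is orthogonal to $h_\nu$. Given $\mathcal C$ and $x_1,\dots,x_{t-1}$, the vector $y_t$ equals $\Pi x_t$ plus a constant. The conditional mean of $y_t^{\mu_t}h_{\nu_t}(x_t)$ is therefore the $t$th factor of (5), which is $\mathcal C$-measurable. Take expectations backward from $t=T$. ∎

### 3.2 Eliminating the Weights

Differentiating the exponential gives
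$$\mathcal E_\Pi[a_{it}f]=\sum_j\Pi_{ij}\mathcal E_\Pi[\partial f/\partial b_{jt}],\qquad \mathcal E_\Pi[b_{jt}f]=\sum_i\Pi_{ij}\mathcal E_\Pi[\partial f/\partial a_{it}]. \tag{6}$$
For invertible $\Pi$ and any polynomial vector field $v$ in the variables $(a,b)$, it follows that
$$\mathcal E_\Pi[\operatorname{div}v]=\mathcal E_\Pi\big[v\cdot\nabla\langle b,\Pi^{-1}a\rangle\big]. \tag{7}$$
We now choose $v$ so that the weights drop out of the directional derivative. For the rest of the construction, use only the first $T^*$ periods and set $T=T^*$.

**Lemma 2 (Weight-free directions).** There are polynomial vector fields $v_0,v_1$ and a nonzero polynomial $s$, depending only on the lists, such that for all $\rho$ and all $W\in\mathcal W$,
$$v_0\cdot\nabla\langle b,(I-\rho W)a\rangle=s,\qquad v_1\cdot\nabla\langle b,(I-\rho W)a\rangle=\rho s .$$

*Proof.* Fix $\bar W\in\mathcal W$ and work over the field of rational functions of $(a,b)$. We claim that $\nabla\langle b,a\rangle$ and $\nabla\langle b,\bar Wa\rangle$ are linearly independent modulo the span of $\nabla\langle b,\Delta a\rangle$, $\Delta\in\mathcal D$.

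A dependence would give, at almost every $(a,b)$, a matrix $C=\alpha_0I-\alpha_1\bar W-\Delta$ with $(\alpha_0,\alpha_1)\ne0$, $Ca=0$, and $C'b=0$. Since $0=b'C\mathbf 1=(\alpha_0-\alpha_1)b'\mathbf 1$, we get $\alpha_0=\alpha_1\ne0$. Then $\bar W+\Delta/\alpha_0$ solves (2), contrary to the definition of $T^*$.

Hence there are two rational vector fields orthogonal to every $\nabla\langle b,\Delta a\rangle$ whose inner products with the two gradients are $(1,0)$ and $(0,-1)$, respectively. Multiply them by a common denominator $s$. ∎

Equation (7) now yields moment conditions for $\rho$. Their slopes could still cancel across groups. The next lemma prevents this. Let $\mathcal K$ be the compact set of matrices $\Gamma(\rho,W)$ with $|\rho|\le\bar\rho$ and $W\in\mathcal W$ nonnegative.

**Lemma 3 (Uniform relevance).** There is a polynomial $f_*$ with $\mathcal E_\Gamma[f_*s]\ge2$ for all $\Gamma\in\mathcal K$.

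*Proof.* The functions $\Gamma\mapsto\mathcal E_\Gamma[fs]$ form a linear subspace of $C(\mathcal K)$. It suffices to find a strictly positive one. If there is none, the Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\mathcal K$ that annihilates the subspace. Put
$$\Phi(\xi,X)=\int e^{\langle\xi,\Gamma X\rangle}\,d\mu(\Gamma).$$
Every Taylor coefficient of the entire function $s(\partial_\xi,\partial_X)\Phi$ vanishes, so that function is zero.

The function $\Psi(\xi,X)=\Phi(\mathrm i\xi,X)$ is bounded for real arguments. Its Fourier transform as a tempered distribution is
$$\widehat\Psi(a,b)=(2\pi)^{nT}\int|\det\Gamma|^{-T}e^{-\mathrm i\langle b,\Gamma^{-1}a\rangle}\,d\mu(\Gamma).$$
The differential equation becomes $s(a,\mathrm ib)\widehat\Psi(a,b)=0$. But $\widehat\Psi$ is continuous and positive at the origin. Hence $s(a,\mathrm ib)$ vanishes on an open set, contradicting $s\ne0$. ∎

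The factor $|\det\Gamma|^{-T}$ is the spatial Jacobian of the likelihood, up to normalization. Here its role is to guarantee relevance.

### 3.3 The Estimator

Define $P_k(\Pi)=\mathcal E_\Pi[\operatorname{div}(f_*v_k)]$ for $k=0,1$. By (7) and Lemmas 2 and 3, every admissible $\Gamma=\Gamma(\rho,W)$ satisfies
$$P_1(\Gamma)=\rho P_0(\Gamma),\qquad P_0(\Gamma)=\frac{\mathcal E_\Gamma[f_*s]}{1-\rho}\ge1. \tag{8}$$

The data involve $\Pi=m\Gamma$, so we make (8) homogeneous. Since $\Pi\mathbf 1=m\mathbf 1$, equation (6) gives
$$\mathcal E_\Pi[(\mathbf 1'b_1)f]=m\,\mathcal E_\Pi\Big[\sum_i\partial f/\partial a_{i1}\Big]. \tag{9}$$
Every polynomial homogeneous of degree $j$ in each of $a$ and $b$ equals $\sum_i\partial f/\partial a_{i1}$ for some $f$ of degrees $j+1$ and $j$. Thus (9) lets us multiply an element of $\mathcal H_T$ by $m$, raising its degree by one.

Let $K\ge1$ bound the degrees of $P_0$ and $P_1$, and multiply the degree-$j$ part of each by $m^{K-j}$. This gives known polynomials $f_0,f_1$, of degree $K$ in each of $a$ and $b$, with $\mathcal E_\Pi[f_k]=m^KP_k(\Gamma)$. Lemma 1 converts them into statistics $U_{0g},U_{1g}$ for group $g$ such that
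$$\mathbb E(U_{1g}-\rho U_{0g}\mid\mathcal C)=0,\qquad m^{-K}\,\mathbb E(U_{0g}\mid\mathcal C)\ge1. \tag{10}$$

Let $S_k=\sum_gU_{kg}$. Define $\hat\rho$ as $S_1/S_0$ truncated to $[-1,1]$, or zero if $S_0=0$. Write $\bar S_0=\mathbb E(S_0\mid\mathcal C)$. Considering separately whether $|S_0-\bar S_0|\le|\bar S_0|/2$ gives
$$|\hat\rho-\rho|\le\frac{2|S_1-\rho S_0|+4|S_0-\bar S_0|}{|\bar S_0|}. \tag{11}$$
The groups are independent given $\mathcal C$, and the statistics have bounded second moments when $p\ge2K$. The numerator of (11) therefore has mean at most $C\sqrt N$. The denominator is at least $(N/n)(|\beta|/2)^K$.

For the other coefficients, let $\hat m_t=N^{-1}\sum_g(\mathbf 1'y_{gt})(\mathbf 1'x_{g1})$. The statistics $\hat m_1$ and $\hat m_2$ have conditional means $m$ and $m\phi/(1-\rho)$, and variances $O(1/N)$. Set $\hat\beta=(1-\hat\rho)\hat m_1$ and, when a second period is observed, $\hat\phi=(1-\hat\rho)\hat m_2/\hat m_1$. We have proved the following theorem.

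**Theorem 1 (Enough periods).** For any lists there is an integer $K$, depending only on the lists and $\bar\rho$, with the following property. Suppose Assumptions 1–3 hold, $T\ge T^*$, $p\ge2K$, and $P_x$ has more than $K$ support points. Then, uniformly over models with $|\beta|\ge\kappa$,
$$\mathbb E|\hat\rho-\rho|\le C\kappa^{-K}N^{-1/2}.$$
For fixed $\kappa$, $\hat\beta-\beta=O_p(N^{-1/2})$ uniformly. The same holds for $\hat\phi-\phi$ if also $T\ge2$.

**Remark 1 (Inference).** The variables $V_g=U_{1g}-\rho U_{0g}$ are conditionally independent and exactly centered. Suppose $p\ge4K$ and their average conditional variance exceeds a positive constant with probability tending to one. Lyapunov's theorem and Chebyshev's inequality then give $\sum_gV_g/(\sum_gV_g^2)^{1/2}\Rightarrow\mathcal N(0,1)$. Inverting this statistic in $\rho$ gives a confidence set.

**Remark 2 (Degree).** Lemma 3 is an existence result and gives no bound on $K$. Section 5 gives an explicit estimator when $T$ is at least the length of the shortest list.

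## 4 Lower Bounds and Exact Thresholds

The estimator rests on (8), a linear relation among estimable functions whose coefficients involve $\rho$. The lower bounds rest on the absence of such relations.

Call an integer $q\ge1$ *uninformative* if there is an affine subspace $\mathcal W'\subset\mathcal W$ with two properties.

1. It contains a matrix that is positive on every listed link.
2. Whenever functions $P(\Gamma(\rho,W))$ with $P\in\mathcal H_q$ are linearly independent over $\mathbb R$, as rational functions on $\mathbb R\times\mathcal W'$, they are also linearly independent over the field $\mathbb R(\rho)$.

By (8), an uninformative $q$ is smaller than $T^*$. Appendices A–C prove the next three propositions.

**Proposition 1 (Reciprocal lists).** If the lists are reciprocal and $T^*\ge3$, then $T^*-2$ is uninformative.

**Proposition 2 (Complete and hub lists).** For complete lists with $n\ge4$, the integer $n-[\sqrt n\,]-1$ is uninformative. For hub lists, $d-1$ is uninformative.

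**Proposition 3 (From algebra to risk).** Let $q$ be uninformative.

(a) For any integer $K\ge1$, if $T\le q$ or $K\le q$, then $\mathcal R_N(\kappa)\ge c_K\min\{1,\kappa^{-(K+1)}N^{-1/2}\}$.

(b) If $T\le q$ and $P_x$ has finite support, two models satisfying Assumptions 1–3 have different values of $\rho$ and generate the same distribution of the data for every $N$. Their slopes are nonzero, and their parameters do not depend on $N$.

Proposition 2 shows that $T^*=d$ for hub lists and that (4) is an equality for complete lists. For $n\le3$, the latter is immediate because the right side of (4) is one. Combining the propositions gives the converse to Theorem 1.

**Theorem 2 (Too few periods).** Suppose the lists are reciprocal and $T\le T^*-2$, or that they are complete or hub lists and $T\le T^*-1$. Then, for every $K\ge1$,
$$\mathcal R_N(\kappa)\ge c_K\min\{1,\kappa^{-K}N^{-1/2}\}.$$
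If $P_x$ has finite support, $\rho$ is not identified, and $\inf_N\mathcal R_N(\kappa)>0$ for all sufficiently small fixed $\kappa$.

When Theorem 1 applies and $\beta\neq0$, equation (10) gives $\rho=\mathbb ES_1/\mathbb ES_0$. The two theorems therefore match.

**Theorem 3 (Exact thresholds).** Let $K$ be as in Theorem 1, let $p\ge2K$, and let $P_x$ have finite support with more than $K$ points. Over the models satisfying Assumptions 1–3 with $\beta\ne0$, the coefficient $\rho$ is identified if and only if
$$T\ge n-[\sqrt n\,]\quad\text{for complete lists},\qquad T\ge d\quad\text{for hub lists}.$$
When it is identified, it is estimable at rate $\sqrt N$ uniformly over $|\beta|\ge\kappa$.

For example, groups of 3, 5, 10, and 20 units with no link data need 1, 3, 7, and 16 periods.

**Remark 3 (Scope).** For continuous regressors, Theorem 2 does not assert nonidentification. It implies that uniform consistency fails when $\kappa=N^{-\eta}$, however small $\eta>0$ is. Under Theorem 1, it holds for $\eta<1/(2K)$. Both lower bounds use disturbances that are dependent within groups. Independent errors, as in Bai and Chen (2026), could supply further information.

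## 5 Model Extension: A Single Network

We now drop the group structure and let $W$ be $N\times N$.

**Assumption 4 (Single network).** The matrix $W$ is nonnegative, has row sums one, and vanishes off known lists $\mathcal N_i\not\ni i$. For a constant $C_0$, each unit appears in at most $C_0$ lists, and the column sums of $(I-|\rho|W)^{-1}$ are at most $C_0$. The set $\mathcal I=\{i:|\mathcal N_i|=d\}$ has at least $N/C_0$ members.

For $i\in\mathcal I$, let $X_i$ and $Y_i$ be the $d\times T$ matrices of its listed neighbors' regressors and outcomes. Let $Y_i^{(k)}$ be $Y_i$ with row $k$ replaced by the outcome path of unit $i$. Define
$$D_{0i}=\det(Y_iX_i'),\qquad D_{1i}=\sum_{k=1}^d\det(Y_i^{(k)}X_i'),\qquad \tilde\rho=\frac{\sum_{i\in\mathcal I}D_{1i}}{\sum_{i\in\mathcal I}D_{0i}},$$
truncated as before. This averages unit-level instrumental-variable estimates, weighting each by its determinant. Dereziński and Mahoney (2019) use such weights to remove inversion bias when averaging Newton steps. Here we must also handle dynamics, dependence across units, and the sign of the weights.

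*Moments.* Put $G=(I-\rho W)^{-1}$, $\Pi=\beta G$, and $S=\mathcal N_i$. By the Cauchy–Binet formula, each monomial in these determinants contains one outcome and one regressor from each of $d$ distinct periods. Lemma 1 holds for any number of units and replaces each product $y_{jt}x_{kt}$ by $\Pi_{jk}$. Since $i\notin S$, we have $\Pi_{iS}=\rho W_{iS}\Pi_{SS}$. Hence, for $T\ge d$,
$$\mathbb E(D_{0i}\mid\mathcal C)=\frac{T!}{(T-d)!}\,\beta^d\det G_{SS},\qquad \mathbb E(D_{1i}-\rho D_{0i}\mid\mathcal C)=0 .$$

*Relevance.* Extend $v\in\mathbb R^S$ to $z\in\mathbb R^N$ by requiring $z_j=\rho(Wz)_j$ for $j\notin S$. Then $\|z\|_\infty\le\|v\|_\infty$, so the linear map $Av=\rho(Wz)_S$ has $\|A\|_\infty\le\bar\rho$. The vector $(I-\rho W)z$ is supported on $S$ and equals $(I-A)v$ there. Thus $G_{SS}=(I-A)^{-1}$. The eigenvalues of the real matrix $I-A$ lie within $\bar\rho$ of one, so $\det G_{SS}\ge2^{-d}$.

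*Variance.* Let $L=\sum_{s=0}^T(I-|\rho|W)^{-s}$, let $y_j$ be the outcome path of unit $j$, and put
$$\tilde L_{ik}=\sum_{j\in\mathcal N_i\cup\{i\}}L_{jk},\qquad r_i=1+\sum_{j\in\mathcal N_i\cup\{i\}}\|\mathbb E(y_j\mid\mathcal C)\|^d .$$
The matrix $\tilde L$ has bounded row and column sums, and hence bounded spectral norm. Replacing the path $x_k$ by an independent copy $\tilde x_k$ moves $y_j$ by at most $CL_{jk}\|x_k-\tilde x_k\|$. By Hölder's inequality, it moves $D_{0i}$ and $D_{1i}$ by at most $Cr_i\tilde L_{ik}$ in conditional $L^2$ norm. The Efron–Stein inequality gives, for $l=0,1$,
$$\operatorname{Var}\Big(\sum_iD_{li}\,\Big|\,\mathcal C\Big)\le C\sum_k\Big(\sum_ir_i\tilde L_{ik}\Big)^2\le C\sum_ir_i^2 .$$
The last sum has mean at most $CN$ when $p\ge2d$.

Inequality (11) now bounds the risk. Hub groups satisfy Assumption 4, and Propositions 2 and 3(a) with $K=q=d-1$ give a matching lower bound.

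**Theorem 4 (Closed-form estimation and minimax rate).** Suppose Assumptions 2–4 hold, $T\ge d$, and $p\ge2d$. Then, with $C$ depending also on $C_0$ and $d$ but not otherwise on the lists,
$$\mathbb E|\tilde\rho-\rho|\le C\min\{1,|\beta|^{-d}N^{-1/2}\}.$$
For hub lists, every fixed $T\ge d$, and $p\geq 2d$,
$$\mathcal R_N(\kappa)\asymp\min\{1,\kappa^{-d}N^{-1/2}\}.$$

This estimator does not use $P_x$ and allows a binary regressor. Over the networks in Assumption 4, neither the requirement $T\ge d$ nor the exponent $d$ can be improved.

## 6 Conclusion

With a randomized regressor, a fixed number of periods can replace knowledge of the spatial weights. For groups with reciprocal lists, a rank computation determines that number to within one period, and it is exact for complete and hub lists. The replacement is costly when the slope is small: in hub groups, the required sample size grows like $|\beta|^{-2d}$.

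We have not settled the case $T=T^*-1$ for general reciprocal lists, and we have no general converse for nonreciprocal lists. A bound on the degree in Theorem 1 and finite-sample evidence would also be needed before that estimator could be recommended in practice.

## References

Atiyah, M. F., and I. G. Macdonald (1969). *Introduction to Commutative Algebra*. Addison-Wesley.

Bai, J., and J. C. Chen (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

Bandeira, A. S., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2, 25–75.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Boot, T., and A. Juodis (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

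Colin de Verdière, Y. (1990). Sur un nouvel invariant des graphes et un critère de planarité. *Journal of Combinatorial Theory, Series B* 50, 11–21.

de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies* 92.

Dereziński, M., and M. W. Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546.

Gupta, A., X. Qu, and J. Zhang (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Kuersteiner, G. M., and I. R. Prucha (2020). Dynamic spatial panel models: Networks, common shocks, and sequential exogeneity. *Econometrica* 88, 2109–2146.

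Lam, C., and P. C. L. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics* 38, 693–710.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lewbel, A., X. Qu, and X. Tang (2023). Social networks with unobserved links. *Journal of Political Economy* 131, 898–946.

Li, L., K. Miao, and Z. Yang (2026). Dynamic spatial panel data models with interactive fixed effects: M-estimation and inference under fixed or relatively small $T$. Singapore Management University, School of Economics research collection, no. 2864.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85, 1193–1250.

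Pinkse, J., M. E. Slade, and C. Brett (2002). Spatial price competition: A semiparametric approach. *Econometrica* 70, 1111–1153.

Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg.

Singer, A., and M. Cucuringu (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* 31, 1621–1641.

---

# Appendix: Proofs of the Lower Bounds

## A Reciprocal Lists

We prove Proposition 1. Put $q=T^*-2$. The idea is to find a family of weights on which $\mathcal E$ is a convergent Gaussian integral.

*The family.* System (2) is almost always solvable with $q+1$ columns. Discard one column of $a$ and call one column of $b$ by the name $\theta$. By Fubini's theorem, almost every $\theta$ has the following property: for almost every $a,b\in\mathbb R^{n\times q}$, system (2) has a solution in
$$\mathcal W'=\{W\in\mathcal W:W'\theta=\theta\}.$$

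Consider the linear map from symmetric link weights $c_{ij}$ to the vector $(\sum_jc_{ij})_i$. It is onto. Otherwise some nonzero vector $e$ would satisfy $e_i+e_j=0$ on all links, and Section 2.2 would give $T^*=1$. Positive link weights therefore produce an open set of vectors, and we choose $\theta$ in that set. Then $\bar W=(c_{ij}/\theta_i)$ belongs to $\mathcal W'$ and is positive on every link.

Replace each matrix $W$ by $\Theta^{1/2}W\Theta^{-1/2}$, where $\Theta=\operatorname{diag}(\theta)$. This conjugates $\Gamma$ and preserves both $\mathcal H_q$ and the solvability property. Now $\bar W$ is symmetric. The direction space of $\mathcal W'$ consists of the matrices supported on the links with $\Delta h=\Delta'h=0$, where $h=\Theta^{1/2}\mathbf 1$. By reciprocity it is closed under transposition, so its complexification has a basis of Hermitian matrices $\Delta_1,\dots,\Delta_r$.

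With $\lambda=\rho/(1-\rho)$, we have $\Gamma^{-1}=I+\lambda(I-W)$. For $\lambda\ne0$, the complexified family is therefore
$$\Gamma^{-1}=C(\lambda,\eta):=I+\lambda(I-\bar W)+\sum_l\eta_l\Delta_l,\qquad \eta\in\mathbb C^r.$$

*An algebraic relation.* Define the polynomials $\tau=\langle b,(I-\bar W)a\rangle$ and $\sigma_l=\langle b,\Delta_la\rangle$. If $W$ solves (2), the gradient of $\langle b,(I-W)a\rangle$ vanishes at $(a,b)$. Hence $\nabla\tau$ lies in the span of the $\nabla\sigma_l$ almost everywhere.

In characteristic zero, the transcendence degree of a family of polynomials equals the generic rank of its Jacobian. Thus $\tau$ is algebraic over $\mathbb C(\sigma)$. Clearing denominators in its minimal polynomial gives a polynomial $R$ such that, as polynomials in $(a,b)$,
$$R(\tau,\sigma)=0,\qquad R_\tau(\tau,\sigma)\ne0 .$$
Here $R_\tau$ is the derivative in the first argument.

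*No relation involves $\rho$.* Suppose $\mathbb R$-independent functions become dependent over $\mathbb R(\rho)=\mathbb R(\lambda)$. Clearing denominators and collecting powers gives
$$\sum_{j=0}^k\lambda^j\mathcal E_\Gamma[f_j]\equiv0,\qquad \mathcal E_\Gamma[f_k]\not\equiv0 .$$
This rational identity extends to the complexified family. For small real $(\lambda,\eta)$, the matrix $C$ is Hermitian and positive definite. Define
$$F_j(\lambda,\eta)=\int_{\mathbb C^{n\times q}}f_j\exp\big(-\|z\|^2-\lambda\tau-\eta'\sigma\big)\,dz,$$
with all polynomials evaluated at $(a,b)=(z,\bar z)$. The exponent is $-\operatorname{tr}(z^*Cz)$. The corresponding complex Gaussian law has generating function $\exp\langle\xi,C^{-1}X\rangle$ for $(z,\bar z)$. Hence $F_j$ equals $\det(C)^{-q}\mathcal E_{C^{-1}}[f_j]$ times a common positive constant, and $\sum_j\lambda^jF_j=0$.

Write $\partial=(\partial_\lambda,\partial_\eta)$. Differentiation under the integral gives $R(-\partial)F_j=0$. For any polynomial $Q$, Leibniz's rule gives
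$$Q(-\partial)(\lambda^jF)=\sum_{l=0}^j\binom jl(-1)^l\lambda^{j-l}(\partial_\tau^lQ)(-\partial)F .$$
Take $Q=R^k$. Its $\tau$-derivatives of order below $k$ are multiples of $R$, and the $k$th equals $k!R_\tau^k$ modulo $R$. Applying $Q(-\partial)$ to $\sum_j\lambda^jF_j=0$ therefore yields $R_\tau(-\partial)^kF_k=0$.

Let $\nu$ be the image of the complex measure $f_ke^{-\|z\|^2}dz$ under the real-valued map $(\tau,\sigma)$. Uniqueness of Laplace transforms gives $R_\tau^k\,\nu=0$. The preimage of $\{R_\tau=0\}$ is the zero set of a nonzero polynomial in $(z,\bar z)$ and is Lebesgue null. Hence $\nu=0$ and $F_k=0$ near the origin. By rationality, $\mathcal E_\Gamma[f_k]\equiv0$, a contradiction. ∎

## B Complete and Hub Lists

Let $\mathcal M$ be the space of $n\times n$ matrices with zero row sums, and put
$$\mathcal Z(a,b)=\{Z\in\mathcal M:Za=0,\ Z'b=0\}.$$
The next lemma uses a transversality condition of the kind in Colin de Verdière (1990).

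**Lemma 4 (Transversality).** Suppose that for each $\rho\in(0,1)$ there is $W_0\in\mathcal W$ such that $B_0=I-\rho W_0$ has nullity $q\ge1$ and
$$\mathcal D+\mathcal Z(a_0,b_0)=\mathcal M, \tag{12}$$
where $a_0,b_0$ are bases of the kernels of $B_0,B_0'$. Then $q$ is uninformative, with $\mathcal W'=\mathcal W$.

*Proof.* Fix $\rho\in(0,1)$. We show that if $P\in\mathcal H_q$ vanishes at $\Gamma(\rho,W)$ whenever this matrix exists, then $P$ vanishes on all matrices with row sums one. It follows that $\mathbb R$-independent functions remain independent at each fixed $\rho\in(0,1)$, which excludes a dependence over $\mathbb R(\rho)$.

*Limits of response matrices.* Since $B_0\mathbf 1=(1-\rho)\mathbf 1$, we have $b_0'\mathbf 1=0$, and $[\mathbf 1,a_0]$ has full column rank. Take $(a,b)$ near $(a_0,b_0)$ with $b'\mathbf 1=0$. The space $\mathcal Z(a,b)$ has constant dimension and varies continuously, so (12) persists.

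Let $a^\#$ be the last $q$ rows of the pseudoinverse of $[\mathbf 1,a]$, and set
$$C=\big(I-b(b'b)^{-1}b'\big)B_0(I-aa^\#).$$
Then $Ca=0$, $C'b=0$, and $C-B_0$ is a small element of $\mathcal M$. By (12), $C-B_0=\Delta+Z$ with $\Delta\in\mathcal D$ small and $Z\in\mathcal Z(a,b)$. The matrix $B=B_0+\Delta$ satisfies $Ba=0$ and $B'b=0$. It has nullity exactly $q$ because it is close to $B_0$.

Some element of $\mathcal M$ satisfies $b'Ma=I_q$. By (12), so does some $\Delta_1\in\mathcal D$. Block inversion in bases extending $a$ and $b$ gives
$$\epsilon(B+\epsilon\Delta_1)^{-1}\longrightarrow ab'\qquad(\epsilon\to0). \tag{13}$$
Each $B+\epsilon\Delta_1$ has the form $I-\rho W$ with $W\in\mathcal W$.

*The leading term.* Suppose $M\mapsto P(\mathbf 1\mathbf 1'/n+M)$ is nonzero on $\mathcal M$. By the description of $\mathcal H_q$, its leading homogeneous part can be written as
$$P_*(M)=\sum_lc_l\langle\Xi_l,M\rangle^k,\qquad \Xi_l=\xi_lX_l',$$
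where $\xi_l,X_l\in\mathbb R^{n\times q}$ and $X_l'\mathbf 1=0$. By (13), $P_*(ab')=0$ on an open set of pairs with $b'\mathbf 1=0$, and hence on all such pairs. In particular,
$$\Big\|\sum_lc_l\Xi_l^{\otimes k}\Big\|^2=\sum_lc_lP_*(\Xi_l)=0 .$$
Thus $P_*=0$, a contradiction. ∎

**Proof of Proposition 2.** We construct $B_0$ in each case.

*Complete lists.* Put $k=[\sqrt n\,]+1$, so that $k<n$ and $k(k-1)\ge n$. Choose $u_i\in\mathbb R^k$ and $v_i\in\mathbb R^{k-1}$, $i\le n$, in general position. The $n$ matrices $u_iv_i'$ are then linearly independent, and the $v_i$ satisfy a linear relation with no zero coefficient. Rescale each vector so that the matrices with rows $u_i'$ and $v_i'$ satisfy $U=[\mathbf 1,\bar U]$ and $V'\mathbf 1=0$. Both have full column rank.

After a small perturbation and a rescaling of $\bar U$, we may also assume $\operatorname{tr}(\bar UV')=n-1+\rho$. Put $w_i=1-(\bar UV')_{ii}$ and
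$$B_0=\mathbf 1w'+\bar UV'=U[w,V]' .$$
This matrix has unit diagonal and row sums $w'\mathbf 1=1-\rho$. It has rank $k$, because $w'\mathbf 1\ne0$ and $V'\mathbf 1=0$. Its kernels satisfy $V'a_0=0$ and $U'b_0=0$, so every matrix $UZV'$ lies in $\mathcal Z(a_0,b_0)$. By independence of the $u_iv_i'$, these matrices realize every diagonal. Since $\mathcal D$ is the zero-diagonal part of $\mathcal M$, condition (12) holds with $q=n-k$.

*Hub lists.* Order the hubs first. Choose an $(n-d)\times d$ matrix $A$ of rank $d$ with row sums $\rho$. Each column of $A$ is linearly independent of $\mathbf 1=A\mathbf 1/\rho$. We can therefore choose a $d\times(n-d)$ matrix $H$ with row sums $d/(1-\rho)-1$ such that $HA$ has zero diagonal. Then
$$B_0=\begin{pmatrix}\mathbf 1\mathbf 1'+HA&-H\\-A&I\end{pmatrix}$$
has unit diagonal, row sums $1-\rho$, and the required zeros. Its Schur complement is $\mathbf 1\mathbf 1'$, so its nullity is $d-1$. If $Q$ is a basis of $\mathbf 1_d^\perp$, we may take $a_0'=Q'[I,A']$ and $b_0'=Q'[I,H]$.

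Let $M\in\mathcal M$ have hub rows $M_1$ and other rows $M_2$. Since $[\mathbf 1,Q]$ is invertible, there is $\Delta_2$, supported on the hub columns, with $(M_2-\Delta_2)[\mathbf 1,a_0]=0$. Put
$$\Delta_1=M_1+H(M_2-\Delta_2)+\mathbf 1v' .$$
Choose the hub entries of $v$ so that $(\Delta_1)_{ii}=0$ for $i\le d$. Choose its other entries so that $v'[\mathbf 1,a_0]=0$. This is possible because the lower block $A[\mathbf 1/\rho,Q]$ has full column rank. Stacking $\Delta_1$ and $\Delta_2$ gives $\Delta\in\mathcal D$ with $M-\Delta\in\mathcal Z(a_0,b_0)$, which is (12). ∎

## C From Uninformative Lengths to Risk Bounds

We prove Proposition 3.

### C.1 Matching Moments

Fix $K$. Let $\mathcal W'_+$ be the nonempty, relatively open set of matrices in $\mathcal W'$ that are positive on all links. Let $\mathbf f=(f_1,\dots,f_L)'$ be a real basis of the functions $P(\Gamma(\rho,W))$ on $\mathbb R\times\mathcal W'$, for $P\in\mathcal H_q$ of degree at most $K$.

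The basis is independent over $\mathbb R(\rho)$, so the vectors $\mathbf f(\cdot,W)$, $W\in\mathcal W'_+$, span $\mathbb R(\rho)^L$. Choose $W_1,\dots,W_L\in\mathcal W'_+$ and $\rho_0\in(0,\bar\rho)$ such that
$$F(\rho)=[\mathbf f(\rho,W_1),\dots,\mathbf f(\rho,W_L)]$$
is invertible at $\rho_0$. Put $\omega(\rho)=F(\rho)^{-1}F(\rho_0)\mathbf 1/L$ and $\Gamma_l(\rho)=\Gamma(\rho,W_l)$.

On a compact interval $\mathcal J\subset(0,\bar\rho)$ around $\rho_0$, the weights $\omega_l$ are smooth and at least $1/(2L)$. For every $P\in\mathcal H_q$ of degree at most $K$,
$$\sum_l\omega_l(\rho)P(\Gamma_l(\rho))\quad\text{does not depend on }\rho\in\mathcal J. \tag{14}$$
Taking $P=1$ shows that the weights sum to one.

All models below have $\phi=0$, $y_0=0$, $\beta=m(1-\rho)$, and iid groups. Each group draws a label $l$ and an $n\times T$ matrix $V$, independently of its regressor matrix $X$. Its weights are $W_l$ and its disturbances are $(I-\rho W_l)V$. Its outcome matrix is then
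$$Y=m\Gamma_l(\rho)X+V. \tag{15}$$

### C.2 Proof of Part (a)

Take $m=\kappa/(1-\bar\rho)$, so that $\kappa\le\beta\le1$. Draw $l$ from $\omega(\rho)$. Independently, give $V$ iid $\mathcal N(0,\epsilon^2)$ entries, with $\epsilon$ fixed and small enough for Assumption 3.

Given $X$, the density of $Y/\epsilon$ relative to the standard normal law is $g_\rho(z,1)$, where
$$g_\rho(z,s)=\sum_l\omega_l(\rho)\exp\big(s\langle\mu_l,z\rangle-s^2\|\mu_l\|^2/2\big),\qquad \mu_l=m\Gamma_l(\rho)X/\epsilon .$$
If $T\le q$ or $K\le q$, every polynomial of degree at most $K$ in $\Gamma X$ belongs to $\mathcal H_q$. By (14), the derivatives of $\partial_\rho g_\rho$ in $s$ vanish at $s=0$ through order $K$.

Put $r=\kappa\|X\|$. Both $\mu_l$ and $\partial_\rho\mu_l$ have norm at most $Cr$. For $r\le1$, Taylor's theorem gives
$$|\partial_\rho g_\rho(z,1)|\le Cr^{K+1}e^{C\|z\|},\qquad g_\rho(z,1)\ge ce^{-C\|z\|}.$$
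The conditional Fisher information for $\rho$ is thus at most $Cr^{2K+2}$. For $r>1$, it is at most the information available when $l$ is also observed, which is at most $C(1+r^2)\le Cr^{2K+2}$.

Averaging over $X$ and summing over groups bounds the sample information by $CN\kappa^{2K+2}$ on $\mathcal J$. The squared Hellinger distance between the models at $\rho_0$ and $\rho_0+\delta$ is therefore at most $C\delta^2N\kappa^{2K+2}$. For $\delta=c\min\{1,\kappa^{-(K+1)}N^{-1/2}\}$ with $c$ small, their total variation distance is at most $1/2$. Le Cam's two-point inequality gives $\mathcal R_N(\kappa)\ge\delta/8$. ∎

### C.3 Proof of Part (b)

We turn the matching of finitely many moments into equality of distributions by letting $V$ depend on the label.

*An analytic identity.* Let $\mathcal X$ be the finite support of $X$. Let $\mathcal O$ be the ring of real convergent power series in $\xi\in\mathbb R^{n\times T}$. It is a Noetherian local ring (Ruiz, 1993), with maximal ideal $\mathfrak m$ consisting of the series that vanish at zero. Define
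$$e_\Gamma=\big(\exp\langle\xi,\Gamma X\rangle\big)_{X\in\mathcal X}\in\mathcal O^{\mathcal X}.$$
Let $\mathcal A$ be the submodule generated by the $e_{\Gamma(\rho,W)}$ with $\rho\in(0,\bar\rho)$ and $W\in\mathcal W'_+$. It is finitely generated. The Artin–Rees lemma (Atiyah and Macdonald, 1969, Corollary 10.10) gives an integer $K$ with
$$\mathcal A\cap\mathfrak m^{K+1}\mathcal O^{\mathcal X}\subset\mathfrak m\mathcal A. \tag{16}$$

Apply Section C.1 with this $K$, and write $e_l=e_{\Gamma_l(\rho_0)}$. Because $T\le q$, the Taylor coefficients of $e_\Gamma$ through order $K$ are elements of $\mathcal H_q$ of degree at most $K$. For any $(\rho,W)$, put $\ell=F(\rho_0)^{-1}\mathbf f(\rho,W)$. Then $e_{\Gamma(\rho,W)}-\sum_l\ell_le_l$ has no terms of order $K$ or less, so it lies in $\mathfrak m\mathcal A$ by (16).

Hence $\mathcal A=\sum_l\mathcal Oe_l+\mathfrak m\mathcal A$. Nakayama's lemma (ibid., Corollary 2.7) gives $\mathcal A=\sum_l\mathcal Oe_l$, and so $\mathfrak m\mathcal A=\sum_l\mathfrak me_l$. Fix $\rho_1\in\mathcal J$ with $\rho_1\ne\rho_0$. By (14) and (16), there are $c_l\in\mathcal O$ with $c_l(0)=1/L$ such that
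$$\sum_l\omega_l(\rho_1)e^{\langle\xi,\Gamma_l(\rho_1)X\rangle}=\sum_lc_l(\xi)e^{\langle\xi,\Gamma_l(\rho_0)X\rangle} \tag{17}$$
for all $X\in\mathcal X$ and all sufficiently small complex $\xi$.

*Disturbance densities.* Take a density on $\mathbb R^{n\times T}$ proportional to $(1+\|v\|^2)^{-j}$, with $2j>nT+p$. Convolve it with a Schwartz probability density whose characteristic function has compact support. Call the result $\psi$, and rescale it so that $\int\|v\|^p\psi(v)\,dv\le2^{-p-1}$. Its characteristic function $\hat\psi$ has compact support. The inequality $1+\|v\|^2\le2(1+\|v-w\|^2)(1+\|w\|^2)$ gives $\psi(v)\asymp(1+\|v\|^2)^{-j}$ and
$$\psi(v-w)\le C(1+\|w\|^2)^j\psi(v). \tag{18}$$

Let $\chi$ be a real, even, smooth function with compact support that equals one on the support of $\hat\psi$. For small $m>0$, let $k_{l,m}$ be the function satisfying
$$\int e^{\mathrm i\langle\xi,v\rangle}k_{l,m}(v)\,dv=\chi(\xi)\{c_l(\mathrm im\xi)-1/L\}.$$
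It is real because $c_l$ has real coefficients. It integrates to zero and tends to zero in the Schwartz topology as $m\to0$. By (18), we can fix $m\in(0,1)$ so small that $|k_{l,m}*\psi|\le\psi/(2L)$ for all $l$. Then
$$\psi_l=\psi/L+k_{l,m}*\psi$$
is positive, is at most $2\psi/L$, integrates to $1/L$, and has transform $c_l(\mathrm im\xi)\hat\psi(\xi)$.

*The two models.* In the first model, $\rho=\rho_1$, the label has law $\omega(\rho_1)$, and $V\sim\psi$ independently. In the second, $\rho=\rho_0$ and $(l,V)$ has joint density $\psi_l(v)$. Both satisfy Assumptions 1–3, since $|u_{it}|\le2\|V\|$. Their slopes $m(1-\rho_1)$ and $m(1-\rho_0)$ are nonzero.

Evaluate (17) at $\mathrm im\xi$ and multiply by $\hat\psi(\xi)$. By (15), the two sides become the conditional characteristic functions of $Y$ given $X$ in the two models. They agree on the support of $\hat\psi$ and both vanish outside it. The models therefore generate the same distribution for each group, and hence for every sample size. ∎
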